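# Polynomial-size abstractions of Hamiltonian control systems via dithering and a Wegner estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that almost every Hamiltonian control system has finite Markov abstractions whose size is polynomial in the time horizon. We assume no stability, hyperbolicity or process noise. We require a real input, to which an arbitrarily small quasi-periodic dither is added. A single Markov decision process with $k^{O(1)}$ states then reproduces the law of the first $k$ outputs within $3/k$ in total variation, simultaneously for $2^k$ output-feedback controllers. It is built from one simulation step per state and action, and it comes with a data-driven stopping criterion.

We also prove exponential lower bounds. They show that neither "almost every" nor "Hamiltonian" can be dropped, and that adaptive memory and plain gridding can both be exponentially worse than our construction.

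## I. Introduction

A finite abstraction replaces a continuous control system by a model on which controllers can be verified and designed. Its usefulness depends on how many states it needs in order to stay accurate over the horizon of interest.

Banse, Romao, Abate and Jungers [1], [2] abstract a deterministic system with a random initial state by a Markov chain whose states are output words. All words of length $n$ give an exact model up to time $n$, but there can be exponentially many. They therefore lengthen words adaptively, guided by a Kantorovich metric. In [1], convergence and a stopping criterion are left open. Behind both lies the question that we address: can exponential growth in the horizon be avoided?

It can be avoided for incrementally stable systems [3], for stochastic systems with Lipschitz transition densities [4], and, through shadowing, for uniformly hyperbolic maps (see [5]). For a general nonlinear system, the usual Lipschitz estimate asks for an exponentially fine mesh. Lower bounds in terms of trajectory entropy are also known [6]. They concern the prediction of a trajectory from its initial cell, so they leave room for a small model with the correct output *law*.

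We construct such a model for Hamiltonian systems. These systems are never contracting, and they commonly mix chaotic and regular motion. We know of no earlier polynomial bound for a general class of this kind, even for one controller.

The proof rests on the conditioning of the linearized trajectory equations when the initial state is left free. This quantity comes from finite-time shadowing [7]. We show that it controls output laws, in the spirit of the weak shadowing proposed by Tupper [8]. For a Hamiltonian system, poor conditioning forces a symmetric operator to have an eigenvalue near zero. We exclude this by Wegner's eigenvalue-shifting argument [9], applied to many trajectories at once. Perturbing derivatives along a fixed orbit is an idea of Kaloshin and Hunt [10], and smoothing a grid discretization appears in [11].

As a by-product, we obtain a power-law shadowing time for almost every quasi-periodically forced Hamiltonian map, in any dimension. Grebogi, Hammel, Yorke and Sauer [12] conjectured a square-root law for typical two-dimensional Hamiltonian maps, and Tikhomirov [13] showed that this law fails for some non-Hamiltonian skew products. Our result does not settle the conjecture, since it uses forcing and has a smaller exponent.

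The paper thus makes three contributions. The main one is the polynomial bound (Theorem 2). The second is a stopping criterion that is valid for every piecewise smooth system (Corollary 1). The third is a set of lower bounds that delimit the result (Propositions 2 and 3).

*Outline.* Section II defines the condition number and bounds it for Hamiltonian systems. Section III constructs the abstractions, and presents the stopping criterion and the lower bounds. All proofs are in the Appendix.

*Notations.* We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\lambda$ for its Lebesgue probability measure. Vectors and sequences of vectors carry the Euclidean norm $|\cdot|$, and linear and bilinear maps carry the induced norm $\|\cdot\|$. The distance from $x\in\mathbb R$ to $\mathbb Z$ is $|x|_{\mathbb T}$, and $\mathbf e(x)=e^{2\pi ix}$. The total variation distance is $\mathrm{TV}(p,q)=1-\sum_w\min\{p(w),q(w)\}$. Throughout, $\alpha=(\sqrt5-1)/2$. It satisfies $|t\alpha|_{\mathbb T}\ge 1/(3t)$ for all integers $t\ge1$.

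## II. A condition number for closed-loop trajectories

### A. Preliminaries

**Definition 1 (Control system).** A *control system* consists of a finite action set $\mathcal U$, a finite alphabet $\mathcal A$, and Borel maps $F_a:\mathbb T^d\to\mathbb T^d$ ($a\in\mathcal U$) and $H:\mathbb T^d\to\mathcal A$. It evolves by
$$z_{t+1}=F_{a_t}(z_t),\qquad y_t=H(z_t),\qquad z_0\sim\lambda .$$
We fix an open set $X\subseteq\mathbb T^d$ on which every $F_a$ is $C^2$ and $H$ is locally constant. A *controller* $\pi$ is any map from output histories $y_0\dots y_t$ to actions $a_t$.

Discontinuities are allowed, so systems on a box are included.

**Definition 2 (Abstraction).** An *abstraction* $\Sigma$ is a finite Markov decision process with action set $\mathcal U$, an initial law, and a label in $\mathcal A$ for each state. Let $p^n_\pi$ and $q^n_\pi$ be the laws of the first $n$ outputs of the system and of $\Sigma$ under the controller $\pi$. The *error* of $\Sigma$ is
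$$\mathrm{err}^\pi_n(\Sigma)=\mathrm{TV}(p^n_\pi,q^n_\pi).$$

With a single action, $\Sigma$ is a labeled Markov chain as in [1].

**Remark 1.** Give infinite words the Cantor distance $\gamma^{\ell}$, where $\ell$ is the length of their common prefix. The Kantorovich distance between the two output laws lies between $\gamma^{n-1}\mathrm{err}^\pi_n$ and $\mathrm{err}^\pi_n+\gamma^n$. Indeed, $\mathrm{err}^\pi_n$ is the least probability, over all couplings, of a mismatch among the first $n$ letters. Up to normalization, the metric of [1] is the case $\gamma=1/2$.

### B. The condition number

**Definition 3 (Condition number).** Let $z_0,\dots,z_{n-1}$ be a trajectory under $\pi$, with actions $a_t$. Its *condition number* $\kappa^\pi_n(z_0)$ is the least $K\ge2$ with the following two properties, or $\infty$ if there is none.

1. For each $t<n$, the open ball of radius $1/K$ around $z_t$ lies in $X$, and $\|DF_a\|,\|D^2F_a\|\le K$ on this ball for all $a$.
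2. For every $\xi=(\xi_0,\dots,\xi_{n-2})$, the equations
$$v_{t+1}=DF_{a_t}(z_t)\,v_t+\xi_t\tag{1}$$
have a solution $v=(v_0,\dots,v_{n-1})$ with $|v|\le K|\xi|$.

The number $\kappa_n^\pi$ is nondecreasing in $n$. Because $v_0$ is free, expanding directions in (1) can be solved backwards in time. Sensitivity to initial conditions therefore does not by itself make $\kappa_n^\pi$ large.

Our first lemma compares the system with the disturbed closed loop $z_{t+1}=F_{a_t}(z_t)+\xi_t$.

**Lemma 1.** *Fix $\pi$, $n$, $K$, and a sequence $\xi$ with $\delta:=8dnK^3|\xi|\le1$. For $w\in\mathcal A^n$, let $E_w$ be the set of initial states with output $w$ and $\kappa_n^\pi\le K$. There is an injection $T_w:E_w\to\mathbb T^d$ with*
$$\lambda(T_wE_w)\ge e^{-\delta}\lambda(E_w),$$
*such that the disturbed trajectory from $T_w(z)$ has output $w$ and stays within $2K|\xi|$ of the exact trajectory from $z$.*

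### C. Hamiltonian systems

Consider a time-invariant plant $x_{t+1}=f(u_t,x_t)$, with state $x=(q,p)\in\mathbb T^{2m}$ and input $u\in[0,1)$. We cut the input range into $J$ bins and take $\mathcal U=\{0,\dots,J-1\}$. The controller chooses the bin, and a rotating phase $\theta\in[0,1)$ chooses the point within it:
$$u_t=\frac{a_t+\theta_t}{J},\qquad \theta_{t+1}=\theta_t+\alpha \bmod 1 .\tag{2}$$
The full state is $z=(\theta,x)$, so $d=2m+1$. For large $J$, the phase is an arbitrarily small input dither. For $J=1$, we obtain an uncontrolled, quasi-periodically forced map.

**Assumption 1.** We have $X=(\mathbb T\setminus Z_0)\times(\mathbb T^{2m}\setminus Z)$. Here $Z_0$ is finite and contains $0$, and $Z$ is closed with $\rho$-neighborhood of measure at most $c_Z\rho$ for all $\rho>0$. On $X$, each map $(\theta,x)\mapsto f((a+\theta)/J,x)$ is $C^2$ with bounded first and second derivatives, and $D_xf$ is symplectic.

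To define "almost every", we perturb the plant within this class. For $c=(c^1,\dots,c^4)\in\mathbb R^{4m}$, let $\Phi_c(q,p)=(Q,P)$ be the symplectic map
$$P_i=p_i+c^1_i\cos2\pi q_i+c^2_i\sin2\pi q_i,\qquad Q_i=q_i+c^3_i\cos2\pi P_i+c^4_i\sin2\pi P_i .$$
It is the identity for $c=0$. Fix an integer $r\ge2$. A function $W\in C^r([0,1],\mathbb R^{4m})$ defines the plant
$$f^W(u,x)=\Phi_{W(u)}(f(u,x)).$$

Now fix any $W_0\in C^r$ and any $\eta\in(0,1]$. Let the components of $W-W_0$ be independent copies of
$$\eta\sum_{\ell\ge1}\ell^{-r-2}\,(g_\ell\cos2\pi\ell u+g'_\ell\sin2\pi\ell u),\tag{3}$$
where the $g_\ell,g'_\ell$ are independent standard Gaussians. The series converges in $C^r$ almost surely. The function $W$ is drawn once, and the resulting plant is deterministic. As $W_0$ is arbitrary, the almost sure statements below hold for a prevalent set of $W$ in the sense of [14].

The derivative of $\Phi_c$ is a product of two shears. For symmetric $m\times m$ matrices $B,C$, write
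$$T_{B,C}(q,p)=\big(q+C(p+Bq),\;p+Bq\big).$$
The symplectic structure is used only in the next lemma.

**Lemma 2.** *Let $A_t$ be symplectic and $B_t,C_t$ symmetric, for $0\le t<N$. One can associate with them a symmetric operator $\mathsf S$, on a space of dimension at most $2mN$, with two properties.*

*(a) Replacing every $(B_t,C_t)$ by $(B_t+sI,C_t-sI)$ replaces $\mathsf S$ by $\mathsf S-sI$.*

*(b) Suppose that all $A_t,B_t,C_t$ have norm at most $L$, and that $\mathsf S$ has no eigenvalue in $(-\Delta,\Delta)$, where $0<\Delta\le1\le L$. Then for every $\xi$, the equations $v_{t+1}=T_{B_t,C_t}A_tv_t+\xi_t$ have a solution with $|v|\le12L^2|\xi|/\Delta$.*

Fix sets of controllers $\Pi_1\subseteq\Pi_2\subseteq\cdots$ with $|\Pi_k|\le2^k$, independently of $W$. For example, $\Pi_k$ may consist of all controllers computed by programs of fewer than $k$ bits. With $k$ polynomial in $n$, this covers all open-loop inputs of length $n$, and all automata and Boolean circuits of size $n$.

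**Theorem 1.** *Let Assumption 1 hold, and put $b=10m(r+2)+5$. For almost every $W$ there is $k_0$ such that the plant $f^W$, driven through (2), satisfies*
$$\lambda\big(\kappa_k^\pi>k^b\big)\le 2/k\qquad\text{for all }k\ge k_0\text{ and all }\pi\in\Pi_k .$$

**Remark 2.** Take $k$ large and any disturbance with $|\xi_t|\le k^{-3b-3}$. By Lemma 1 and Theorem 1, outside a set of initial states of measure $3/k$, the disturbed trajectory stays within $k^{-2b}$ of an exact one for $k$ steps. This is the power-law shadowing announced in the introduction.

## III. Application to data-driven abstractions

### A. Abstractions with dithering

Lemma 1 handles disturbances that do not depend on the state, whereas rounding errors do depend on it. We therefore hide the rounding under artificial noise that is much wider than a cell.

**Definition 4 (Dithered grid).** Given $n\ge2$, $K\ge2$ and $\varepsilon\in(0,1]$, put
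$$\sigma=\frac{\varepsilon}{16(dn)^{3/2}K^3},\qquad M=\Big\lceil \frac{32(dn)^{5/2}K^4}{\varepsilon^2}\Big\rceil .$$
The abstraction $\Sigma(n,K,\varepsilon)$ is defined as follows.

- Its states are the $M^d$ grid cubes of side $1/M$, and its initial law is uniform.
- The cube with center $\bar z$ has label $H(\bar z)$.
- Under action $a$, it moves to the cube containing $F_a(\bar z)+\xi$, where $\xi$ is uniform on $[-\sigma/2,\sigma/2]^d$.

Building it takes one evaluation of the dynamics per state and action.

**Proposition 1.** *For every control system and every controller $\pi$,*
$$\mathrm{err}_n^\pi\big(\Sigma(n,K,\varepsilon)\big)\le\lambda(\kappa_n^\pi>K)+\varepsilon/2 .$$

Together with Theorem 1, this gives the main result.

**Theorem 2.** *Let Assumption 1 hold. For almost every $W$ and all sufficiently large $k$, the abstraction $\Sigma_k=\Sigma(k,k^b,2/k)$ of the plant $f^W$, driven through (2), has at most $k^{d(4b+5)}$ states and satisfies*
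$$\max_{\pi\in\Pi_k}\mathrm{err}^\pi_k(\Sigma_k)\le 3/k .$$

The uniformity in $\pi$ allows the controller to be chosen after the abstraction is built. For any reward $\mathcal A^k\to[0,1]$, a controller that is optimal in $\Pi_k$ for $\Sigma_k$ is within $6/k$ of optimal in $\Pi_k$ for the plant.

By Remark 1, Kantorovich accuracy $\varepsilon$ is reached with a number of states polynomial in $1/\varepsilon$ and $1/(1-\gamma)$. The exponent depends only on $m$ and $r$. It involves neither the entropy nor the Lipschitz constant of the plant, nor the size of the alphabet.

### B. A data-driven stopping criterion

The threshold on $k$ in Theorem 2 depends on the plant. It need not be known, since the term $\lambda(\kappa_n^\pi>K)$ in Proposition 1 can be tested on sampled trajectories.

**Algorithm 1.** $\mathrm{Certify}(n,\varepsilon,\beta)$. For $j=1,2,\dots$:

1. Build $\Sigma=\Sigma(n,2^j,\varepsilon)$.
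2. Design a controller $\pi$ on $\Sigma$, by any method.
3. Simulate the system under $\pi$ from $N_j=\lceil(2/\varepsilon)\ln(2^j/\beta)\rceil$ fresh independent initial states.
4. If all of them have $\kappa^\pi_n\le2^j$, return $(\Sigma,\pi)$.

Step 4 uses the least singular value of the linear system (1). It needs the Jacobians along each sample, local derivative bounds, and distances to the boundary of $X$. This is more information than the output data used in [1].

**Corollary 1.** *For every control system, the probability that Algorithm 1 returns a pair with $\mathrm{err}_n^\pi(\Sigma)>\varepsilon$ is at most $\beta$. For almost every plant of Theorem 2, if step 2 chooses from $\Pi_k$, then with probability at least $1-\beta$ the algorithm stops with a number of states polynomial in $n$, $k$, $1/\varepsilon$ and $1/\beta$.*

### C. Examples

Let $\Gamma=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with leading eigenvalue $\Lambda=(3+\sqrt5)/2$.

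We first compare the dithered grid with the usual constructions. The *chain of a partition* has the cells $c$ as states, initial law $\lambda(c)$, and transition probabilities $\lambda(c\cap F^{-1}c')/\lambda(c)$. In the adaptive partitionings of [1], each cell consists of the states whose output begins with a given word. Ulam's method instead takes a uniform grid, whose cells we label by their centers.

**Example 1.** Let $F(\theta,x)=(\theta+\alpha,\Gamma x)$ on $\mathbb T^3$, with one action. The output records whether $\theta\in[1-\alpha,1)$, and which grid square of side $1/10$ contains $x$.

Solve (1) backwards in the unstable direction and forwards in the other two. This gives $|v|\le Cn|\xi|$. Since $\lambda$ is invariant, $\lambda(\kappa_n>K)\le C'n/K$. The dithered grid therefore reaches error $\varepsilon$ with $(n/\varepsilon)^{O(1)}$ states.

**Proposition 2.** *In Example 1, there is $c>0$ such that the following holds for all large $n$. If the chain of a partition has $\mathrm{err}_n\le1/2$, then it has at least $e^{cn}$ states, provided the partition is either*

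*(a) an adaptive partitioning in the sense of [1], or*

*(b) a uniform grid with at least $110$ cells per side.*

Part (a) holds whichever metric guides the refinement. Part (b) shows that the noise in Definition 4 matters. A logarithmic breakdown time for Ulam's method was also observed in [15], in time-reversal experiments.

The remaining examples concern the hypotheses of Theorem 2.

**Example 2.** Take $m=1$, $J=2$ and $W=0$. Action $0$ applies $\Gamma$ and action $1$ applies $\Gamma^{-1}$. The output is the grid square of side $1/10$ containing $x$. Assumption 1 holds.

**Example 3.** Take $m=1$ and $J=2501$. For each $c\in\{0,2,\dots,98\}^2$, a *write* action applies $x\mapsto(x+c)/100$ on $[0,1)^2$. One *read* action applies $x\mapsto100x \bmod 1$. The output is the grid square of side $1/1000$ containing $x$. Assumption 1 holds, except that $D_xf$ is not symplectic.

**Proposition 3.** *Let $\ell$ be large. Let $\Sigma$ be any abstraction with $\mathrm{err}^\pi_{2\ell+1}(\Sigma)\le1/4$ for all open-loop controllers $\pi$.*

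*(a) In Example 2, $\Sigma$ has at least $\Lambda^\ell/2$ states.*

*(b) In Example 3, perturbed by any $W$ of sufficiently small $C^1$ norm, $\Sigma$ has at least $10^\ell/2$ states.*

In Example 2, almost every arbitrarily small perturbation brings the size down from exponential to polynomial. In Example 3, no small perturbation does. Theorem 2 thus relies on the Hamiltonian structure, and is not explained by the dither acting as process noise.

## IV. Conclusion and further research

For almost every Hamiltonian plant with a dithered input, the horizon has only a polynomial cost in the size of a Markov abstraction. The same abstraction serves exponentially many controllers, and its accuracy for a chosen controller can be certified from samples.

Our exponents are large, and the dependence on the state dimension remains exponential. Reducing the exponents is necessary for practical use. We also leave open the case of autonomous Hamiltonian maps without an input. There, a trajectory may return very close to its own past, and the independence used in the proof of Theorem 1 is lost.

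## Appendix

### A. Proof of Lemma 1

The word $w$ determines the actions $a_t$. On the path space $X^n$, define
$$G(\mathbf z)=\big(z_{t+1}-F_{a_t}(z_t)\big)_{t\le n-2}.$$
The derivative $D=DG(\mathbf z)$ is always onto. Put $D^+=D^\top(DD^\top)^{-1}$, and let $\varphi_s$ be the flow of the $C^1$ vector field $V=D^+\xi$. Since $DG\cdot V=\xi$,
$$G(\varphi_s\mathbf z)=G(\mathbf z)+s\xi\tag{4}$$
wherever the flow exists.

Let $\mathbf z^*$ be the exact trajectory from a point of $E_w$. The least singular value of $DG(\mathbf z^*)$ is at least $1/K$. On the ball of radius $1/(2K^2)$ around $\mathbf z^*$, the map $DG$ is $K$-Lipschitz. On this ball, therefore, $\|D^+\|\le2K$ and
$$|V|\le2K|\xi|\le 1/(4K^2).$$
The flow from $\mathbf z^*$ thus exists up to time $1$ and moves by at most $2K|\xi|$.

Differentiating $D^+$ gives
$$\mathrm d(D^+)=-D^+(\mathrm dD)D^++(I-D^+D)(\mathrm dD)^\top(DD^\top)^{-1}.$$
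Hence the derivative of $V$ has norm at most $2(2K)^2K|\xi|$ on the ball, and $|\operatorname{div}V|\le\delta$. By Liouville's formula, the Jacobian determinant of $\varphi_1$ at $\mathbf z^*$ is at least $e^{-\delta}$.

The map $\Psi(\mathbf z)=(z_0,G(\mathbf z))$ is injective, and its derivative is triangular with unit diagonal. By (4), on an open set containing $E_w\times\{0\}$,
$$\Psi\varphi_1\Psi^{-1}(z,g)=(T(z,g),\,g+\xi)$$
for some $C^1$ map $T$. It follows that $T_w=T(\cdot,0)$ is injective, with Jacobian determinant at least $e^{-\delta}$ on $E_w$. This gives the measure bound.

Finally, $\varphi_1\mathbf z^*$ has output $w$ by property 1 of Definition 3, so $\pi$ selects the actions $a_t$ along it. By (4), it is the disturbed closed-loop trajectory from $T_w(z_0^*)$. ∎

### B. Proof of Lemma 2

Consider the space of sequences $(q_t,p_t,Q_t,P_t)_{0\le t<N}$ with
$$q_0=0,\qquad Q_{N-1}=0,\qquad (q_t,p_t)=A_t(Q_{t-1},P_{t-1})\quad(1\le t<N).$$
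It has dimension $2mN$. Apply the invertible change of coordinates
$$y_t=(q_t,P_t),\qquad h_t=(P_t-p_t-B_tq_t,\;q_t-Q_t+C_tP_t),$$
and call the image $\mathcal L\subset\mathbb R^{2mN}\times\mathbb R^{2mN}$.

For two such sequences, the symmetry of $B_t$ and $C_t$ gives
$$y_t\cdot h'_t-y'_t\cdot h_t=(Q_t\cdot P'_t-P_t\cdot Q'_t)-(q_t\cdot p'_t-p_t\cdot q'_t).$$
The sum over $t$ telescopes because the $A_t$ are symplectic, and the boundary terms vanish. Hence $y\cdot h'=y'\cdot h$ on $\mathcal L$.

Let $Y$ be the projection of $\mathcal L$ on the first factor. The space $\{h:(0,h)\in\mathcal L\}$ is orthogonal to $Y$ and has dimension $2mN-\dim Y$, so it equals $Y^\perp$. Consequently
$$\mathcal L=\{(y,\mathsf Sy+y^\perp):y\in Y,\ y^\perp\in Y^\perp\}$$
for a unique symmetric operator $\mathsf S$ on $Y$. The substitution in (a) replaces $h$ by $h-sy$, which proves (a).

For (b), write $\xi_t=(\xi^Q_t,\xi^P_t)$, and set $h_t=(\xi_t^P,\,C_t\xi_t^P-\xi_t^Q)$. Then $|h|\le2L|\xi|$. There is $y$ with $(y,h)\in\mathcal L$ and $|y|\le|h|/\Delta$. The corresponding sequence satisfies
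$$(Q_t,P_t)=T_{B_t,C_t}(q_t,p_t)+\xi_t.$$
Therefore $v_0=A_0^{-1}(q_0,p_0)$ and $v_{t+1}=(Q_t,P_t)$ solve the equations.

The definition of $h_t$ gives $|(v_1,\dots,v_N)|\le(1+L)|y|+|h|$. Since $q_0=0$ and $\|A_0^{-1}\|=\|A_0\|$, it also gives $|v_0|\le L(|y|+|h|)$. Altogether, $|v|\le3L(|y|+|h|)\le12L^2|\xi|/\Delta$. ∎

### C. Proof of Theorem 1

Fix a large $k$ and a controller $\pi$, and put $\Delta=k^{2-b}$. Discard the null set of initial states with $x_0\in Z$ or with some $\theta_t\in Z_0$.

Along a trajectory in $X$, the derivative of step $t$ with respect to $x$ is $T_{B_t,C_t}A_t$. Here $A_t=D_xf(u_t,x_t)$, and the diagonal matrices $B_t,C_t$ come from $\Phi_{W(u_t)}$. Let $\mathsf S$ be the operator of Lemma 2, with $N=k-1$.

Call an initial state *bad* if $\operatorname{dist}(x_t,Z)<\Delta$ for some $1\le t<k$ or, failing that, if $\mathsf S$ has an eigenvalue in $(-\Delta,\Delta)$. Badness depends on $W$ only through its values at the inputs used.

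*Step 1: extracting independent Gaussians.* Put $\rho=1/(8k^3)$. Call $k$ initial states, with phases $\theta^1,\dots,\theta^k$, *separated* if
$$|\theta^i-\theta^j+t\alpha|_{\mathbb T}\ge\rho\qquad\text{for all }i\ne j\text{ and }|t|<k.$$
Fix such a tuple. Since also $|t\alpha|_{\mathbb T}\ge\rho$ for $0<t<k$, the $k^2$ phases $\theta^i_t$ are pairwise $\rho$ apart. The $\nu=Jk^2$ possible inputs $(a+\theta^i_t)/J$ are then pairwise $\rho/J$ apart on the circle. Denote them by $u^1,\dots,u^\nu$.

Let $R=\nu J/\rho=8J^2k^5$. The bound $|\sum_{\ell=1}^R\mathbf e(\ell x)|\le1/(2|x|_{\mathbb T})$ gives, for $c\in\mathbb R^\nu$,
$$\sum_{\ell=1}^R\Big|\sum_jc_j\mathbf e(\ell u^j)\Big|^2\ge\Big(R-\frac{\nu J}{2\rho}\Big)|c|^2\ge|c|^2 .$$
So the covariance matrix of (3) at these inputs is at least $\tau^2I$, where $\tau=\eta R^{-r-2}$. In law, we may therefore write
$$W(u^j)=W'_j+\tau g^j,$$
where the $g^j\in\mathbb R^{4m}$ are independent standard Gaussian vectors, independent of $W'$.

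Condition on $W'$. The $k$ trajectories use disjoint sets of vectors $g^j$, so they are now independent.

*Step 2: one trajectory.* At time $t$, the action and the point $(q,p)=f(u_t,x_t)$ are determined by the past. The vector $g^j$ attached to $u_t$ is standard Gaussian given the past.

For each $i\le m$, rotate the two coordinates of $g^j$ that multiply $\cos2\pi q_i$ and $\sin2\pi q_i$ by the angle $2\pi q_i$. This gives independent standard Gaussians $\zeta_{t,i}$ and $\beta_{t,i}$. The contribution of $\tau g^j$ to $P_i$ is $\tau\zeta_{t,i}$, and its contribution to $(B_t)_{ii}$ is $2\pi\tau\beta_{t,i}$.

Next rotate the other two coordinates by $2\pi P_i$. This gives $\zeta'_{t,i}$ and $\beta'_{t,i}$, which contribute $\tau\zeta'_{t,i}$ to $Q_i$ and $2\pi\tau\beta'_{t,i}$ to $(C_t)_{ii}$.

Each angle is determined before the pair that it rotates is revealed. Hence all the variables $\zeta,\zeta',\beta,\beta'$ are independent standard Gaussians. By induction on $t$, the states and actions are functions of $\zeta,\zeta'$ alone. So are the matrices $A_t$, and the parts of $B_t,C_t$ that come from $W'$.

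A Gaussian of standard deviation $\tau\le1$, reduced modulo $1$, has density at most $2/\tau$. Given the past, $x_{t+1}$ thus has density at most $(2/\tau)^{2m}$. The probability of coming within $\Delta$ of $Z$ at some time $1\le t<k$ is at most $kc_Z\Delta(2/\tau)^{2m}$.

Now condition on $\zeta,\zeta'$. Let $\bar\beta$ be the mean of the $D=2m(k-1)$ entries of $(\beta,-\beta')$. It is Gaussian with variance $1/D$, and independent of the deviations of these entries from their mean. Condition on the deviations too. By Lemma 2(a),
$$\mathsf S=\mathsf S'-2\pi\tau\bar\beta I$$
with $\mathsf S'$ fixed. Each of the at most $D$ eigenvalues lies in $(-\Delta,\Delta)$ with probability at most $\sqrt D\,\Delta/\tau$.

Recall that $1/\tau=O(k^{5(r+2)})$ and $\Delta=k^{-10m(r+2)-3}$. Given $W'$, the initial state is therefore bad with probability at most
$$kc_Z\Delta(2/\tau)^{2m}+D^{3/2}\Delta/\tau=O(k^{-2}).$$
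For large $k$ this is at most $1/(16k)$, uniformly in $\pi$, $W'$ and the tuple. By Step 1, all members of a separated tuple are bad with probability at most $(16k)^{-k}$.

*Step 3: all controllers.* Suppose that, for some $W$, the bad set has measure greater than $1/k$. Choose $k$ initial states one after another. At each choice, separation from the earlier ones excludes measure at most $k\cdot2k\cdot2\rho=1/(2k)$. The separated tuples of bad states thus have measure at least $(2k)^{-k}$.

By Step 2 and Fubini's theorem, the expected measure of these tuples is at most $(16k)^{-k}$. Markov's inequality gives
$$\mathbb P_W\big(\lambda(\text{bad})>1/k\big)\le8^{-k}.$$
A union bound over $\Pi_k$ leaves probability $4^{-k}$, which is summable. By the Borel–Cantelli lemma, almost surely $\lambda(\text{bad})\le1/k$ for all large $k$ and all $\pi\in\Pi_k$.

*Step 4: conclusion.* Fix such a $W$. Let $L\ge1$ bound all $A_t,B_t,C_t$, and the first two derivatives of the maps $F_a$ on $X$.

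The initial states with $\operatorname{dist}(x_0,Z)<\Delta$, or with $\operatorname{dist}(\theta_t,Z_0)<\Delta$ for some $t<k$, have measure $O(k\Delta)\le1/k$. Consider any other initial state that is not bad. Property 1 of Definition 3 holds once $K\ge\max\{L,1/\Delta\}$.

For property 2, solve the phase component of (1) forwards from zero. Its norm is at most $k|\xi|$, and it adds at most $Lk|\xi|$ to the forcing of the $x$ component. Lemma 2(b) then gives a solution with
$$|v|\le k|\xi|+12L^2(1+Lk)|\xi|/\Delta\le25L^3k^{b-1}|\xi| .$$
Hence $\kappa^\pi_k\le k^b$ for large $k$. ∎

### D. Proofs of Proposition 1 and Theorem 2

Let $\tilde z_t$ be the closed loop disturbed by independent $\xi_t$, uniform on $[-\sigma/2,\sigma/2]^d$. Then $|\xi|\le\sigma\sqrt{dn}/2$, so $\delta\le\varepsilon/4$ in Lemma 1.

Call a point *safe* if the ball of radius $1/(2K)$ around it lies in $X$, and $\|DF_a\|\le K$ there for all $a$. The trajectories provided by Lemma 1 consist of safe points. Averaging over $\xi$ gives
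$$\mathbb P(\tilde z\text{ stays safe and has output }w)\ge e^{-\varepsilon/4}\lambda(E_w).\tag{5}$$

We couple $\tilde z$ with the abstraction, started in the cube of $\tilde z_0$. Suppose that up to time $t$ the points $\tilde z_s$ have been safe and have lain in the cubes visited by the abstraction. Since $\sqrt d/(2M)<1/(2K)$, the outputs have agreed, and so have the actions.

Let $\bar z$ be the center of the current cube. The uniform laws on the noise cubes around $F_a(\tilde z_t)$ and $F_a(\bar z)$ differ in total variation by at most
$$\sqrt d\,|F_a(\tilde z_t)-F_a(\bar z)|/\sigma\le dK/(2M\sigma).$$
Couple them maximally. After a failure or an unsafe point, let the two processes run independently. The total probability of a coupling failure is at most $ndK/(2M\sigma)\le\varepsilon/4$.

Since $p^n_\pi(w)\ge\lambda(E_w)$, inequality (5) yields
$$\sum_w\min\{p^n_\pi(w),q^n_\pi(w)\}\ge e^{-\varepsilon/4}\lambda(\kappa^\pi_n\le K)-\varepsilon/4 .$$
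This proves Proposition 1.

For Theorem 2, take $n=k$, $K=k^b$ and $\varepsilon=2/k$. By Theorem 1, the error is at most $2/k+1/k$. Moreover, $M=\lceil8d^{5/2}k^{4b+9/2}\rceil\le k^{4b+5}$ for large $k$. ∎

### E. Proof of Corollary 1

If $\lambda(\kappa_n^\pi>2^j)>\varepsilon/2$, then round $j$ returns with probability at most $(1-\varepsilon/2)^{N_j}\le\beta2^{-j}$. Summing over $j$ and applying Proposition 1 proves the first claim.

For the second, let $k'\ge\max\{k_0,k,n\}$ and $j=\lceil b\log_2k'\rceil$. By Theorem 1, round $j$, if it is reached, fails with probability at most $2N_j/k'$. This is at most $\beta$ once $k'\ge C(\varepsilon\beta)^{-2}$, with $C$ depending only on $b$. As $2^j\le2(k')^b$, the number of states is polynomial. ∎

### F. Proof of Proposition 2

Suppose that two orbits of $\Gamma$ stay within sup-distance $1/5$ for $0\le t\le\ell$. Let $\delta_t\in\mathbb R^2$ be their shortest differences. Then $\Gamma\delta_t-\delta_{t+1}$ is an integer vector of sup-norm less than $1$, so it vanishes. Decomposing along the orthogonal eigenvectors of $\Gamma$ gives
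$$|\delta_t|\le\Lambda^{-t}+\Lambda^{t-\ell}.\tag{6}$$
The same decomposition confines the set of $x$ with $\ell+1$ prescribed output squares to a rectangle with sides at most $1$ and $\Lambda^{-\ell}$. Hence
$$\lambda(\text{the first }\ell+1\text{ squares are prescribed})\le\Lambda^{-\ell}.\tag{7}$$

**Part (a).** Let $\mathcal W$ be the set of words of the partitioning. Put $k=\lfloor c_1n\rfloor$, where $c_1>0$ is a small constant chosen below.

*A description of the chain.* Draw a true output sequence letter by letter. At step $s=0,1,\dots$, read the word of $\mathcal W$ that starts at position $s$, and let $\ell_s$ be its length. Then redraw each position $t\ge s+\ell_s$ in turn, from the true conditional law given the current letters at $s,\dots,t-1$. Every draw uses a fresh seed.

The words read form the chain of the partition, and the final letters $y_t$ are its outputs. The chain is stationary, so (7) gives
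$$\mathbb P(\ell_s>k\text{ for some }s<n)\le n|\mathcal W|\Lambda^{-k}.\tag{8}$$

Let $s(t)$ be the last step at which position $t$ is drawn, counting the initial draw as step $0$. Whether $t$ is redrawn at a given step depends only on letters at earlier positions. Moreover, those positions are not redrawn after step $s(t)$. Hence the seeds of the positions before $t$ determine $s(t)$. Given these seeds, $y_t$ has the true conditional law given $y_{s(t)}\dots y_{t-1}$. Finally, $\ell_{t-k}\le k$ implies $s(t)\ge t-k$.

*The phase letters.* Under the true law, the phase letters are independent of the squares. The phase letters at times $t-j,\dots,t-1$ locate $\theta_0$ in one of the arcs cut out by the points $-i\alpha$, $t-j\le i\le t$ (see [16]). Since $\alpha$ is badly approximable, these arcs have length at most $C_0/j$.

The next letter adds the cut point $\chi_t=-(t+1)\alpha$. If $\chi_t$ lies in the arc, both pieces have length at least $1/(6j)$. Each value of the next phase letter then has conditional probability at least $c_0=1/(6C_0)$.

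Call a sequence of phase letters *consistent* if some $\theta_0$ produces it. If the first $\lfloor n/2\rfloor$ phase letters of the chain are consistent, they define an arc $I$ of length $O(1/n)$. Call $t\in[n/2,n)$ a *test* if $\chi_t\notin\bar I$ and every point of $I$ is at distance less than $1/(3k+3)$ from $\chi_t$.

For small $c_1$, the distance condition holds at least once in every $C_1k$ consecutive times, where $C_1$ is an absolute constant. The points $\chi_t$, $t<n$, are $1/(3n)$ apart, so only boundedly many lie in $\bar I$. We can therefore choose $c_1$ so that there are at least $T$ tests, with $(1-c_0)^T\le1/4$.

Consider a test $t$ with $s(t)\ge t-k$ and consistent earlier letters. None of the points $-i\alpha$, $t-k\le i\le t$, is closer than $1/(3k+3)$ to $\chi_t$. So the arc determined by $y_{s(t)}\dots y_{t-1}$ contains both $I$ and $\chi_t$, while all of $I$ gives the same letter at time $t$. The chain thus becomes inconsistent with conditional probability at least $c_0$.

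With (8), the chain is consistent up to time $n$ with probability at most $1/4+n|\mathcal W|\Lambda^{-k}$. The true system is always consistent. Hence $\mathrm{err}_n\le1/2$ forces $|\mathcal W|\ge\Lambda^k/(4n)$.

**Part (b).** Take $M\ge110$ cells per side. The $x$ index of the chain satisfies $j_{t+1}=\Gamma j_t+\xi_t \bmod M$. The $\xi_t$ are independent and uniform on $\{(0,0),(1,0),(1,1),(2,1)\}$, because the image of the unit square meets these four cells in equal areas.

Extend $(\xi_t)$ to all integer times. Let $E_+$ and $E_-$ be the projections on the unstable and stable lines of $\Gamma$, and put
$$Y_t=\sum_{s\ge t}\Gamma^{t-s-1}E_+\xi_s-\sum_{s<t}\Gamma^{t-s-1}E_-\xi_s .$$
Then $Y_{t+1}=\Gamma Y_t-\xi_t$ and $|Y_t|\le5$. So $(j_t+Y_t)/M$ is an exact orbit of $\Gamma$, within sup-distance $1/20$ of the centers of the visited cells.

Say that an orbit *fits* a word if it stays within sup-distance $1/10$ of the centers of its squares. The orbit above fits the output of the chain, and a true orbit fits its own output. For each word $w$ of length $n$ that has a fitting orbit, choose one such orbit $(\hat x_t)$. Let $\Theta(w)$ be the average of $\mathbf e(M\hat x_{t,1})$ over $n/3\le t<2n/3$. If $M\le\Lambda^{n/4}$, then by (6) a different choice changes $\Theta$ by $o(1)$.

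Under the true law, the functions $x\mapsto\mathbf e(M(\Gamma^tx)_1)$ are orthonormal, so $\Theta\to0$ in probability.

Under the law of the chain, the ergodic theorem gives $\Theta\to\mathbb E\,\mathbf e(Y_{0,1})$ in probability, uniformly in $M$. We show that this limit is nonzero, following Erdős [17]. It is a product of factors
$$\tfrac14\big(1+\mathbf e(v_1)\big)\big(1+\mathbf e(v_1+v_2)\big),$$
where $v$ runs through $\Lambda^{-i}E_+(1,0)$ for $i\ge1$, and $-\Lambda^{-i}E_-(1,0)$ for $i\ge0$. The product converges absolutely. With $g=1/\alpha$, we have $\Lambda=g^2$ and
$$E_+(1,0)=(g,1)/\sqrt5,\qquad E_-(1,0)=(g^{-1},-1)/\sqrt5 .$$
So $v_1$ and $v_1+v_2$ have the form $\pm g^i/\sqrt5$ with $i\in\mathbb Z$. These numbers are irrational, since their norm in $\mathbb Q(\sqrt5)$ is $\pm1/5$. No factor vanishes.

The statistic $\Theta$ therefore separates the two laws, and $\mathrm{err}_n\to1$ uniformly over $110\le M\le\Lambda^{n/4}$. ∎

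### G. Proof of Proposition 3

Let $N$ be the number of states of $\Sigma$.

**Part (a).** Apply action $0$ for $\ell$ steps, and then action $1$ for $\ell$ steps. The true output is a palindrome.

In $\Sigma$, the words $y_0\dots y_\ell$ and $y_\ell\dots y_{2\ell}$ are independent given the state at time $\ell$. For each state, choose a most likely value of the first word, and let $\mathcal V$ be the set of these at most $N$ values. The probability of a palindrome in $\Sigma$ is at most the probability that the first word lies in $\mathcal V$. By (7) and the error bound,
$$3/4\le N\Lambda^{-\ell}+1/4 .$$

**Part (b).** Apply $\ell$ write actions and then $\ell$ read actions. Put $\rho=99^{-\ell}$. Cut the circle of initial phases into at most $99^\ell+2\ell$ arcs of length at most $\rho$, on which no $\theta_t$ with $t<2\ell$ crosses $0$.

Consider two runs with initial phases in the same arc and with the same outputs $y_\ell\dots y_{2\ell}$. Let $D_t$ be the sup-distance between their $x$ components. If $W$ is small enough in $C^1$, then:

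- after a read, $D_{t+1}\ge99D_t-\rho$;
- after equal writes, $D_{t+1}\ge D_t/101-\rho$;
- after different writes, $D_{t+1}\ge1/200$.

The first inequality gives $D_\ell\le2\rho$. If the last differing write is followed by $i$ equal writes, the other two give $D_\ell\ge101^{-i}/200-2\rho$. Hence $i\ge0.9\ell$ for large $\ell$.

A given word $y_\ell\dots y_{2\ell}$ can thus occur for at most a fraction
$$(99^\ell+2\ell)\,2500^{-0.9\ell}\le10^{-\ell}$$
of all write sequences.

Let $\mathcal Y_{\mathbf a}$ be the set of such words that can occur after the write sequence $\mathbf a$. Let $r_s$ be the law of this word in $\Sigma$, given the state $s$ at time $\ell$. This law does not depend on $\mathbf a$. The error bound implies $\sum_sr_s(\mathcal Y_{\mathbf a})\ge3/4$ for every $\mathbf a$. Averaging over $\mathbf a$ gives $N\,10^{-\ell}\ge3/4$. ∎
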